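# A SHORT JOINT PROOF OF BREGMAN'S TWO THEOREMS ON THE RELAXATION METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under Bregman's conditions (I)–(VI), one short argument shows that all limit points of successive $D$-projections are common points of the given convex sets, both for the cyclic order and for the choice of the remotest set. It extracts no further subsequences and does not use uniqueness of limits. It shortens the classical proof and does not rest on a new principle.

MATHEMATICS

Throughout, $X$ is a real linear topological space, $A_i$ ($i\in I$) are closed convex subsets of $X$ with intersection $R$, and $S\subset X$ is a convex set that meets $R$. The hypotheses on the real function $D$ on $S\times S$ are those of Bregman ⁽¹⁾:

(I). $D$ is nonnegative and vanishes exactly on the diagonal.

(II). For $i\in I$ and $y\in S$, the function $D(\cdot,y)$ attains its minimum over $A_i\cap S$ at a point $P_iy$.

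(III). For the same $i$ and $y$, the difference $G=D(\cdot,y)-D(\cdot,P_iy)$ is convex on $A_i\cap S$.

(IV). The directional derivatives of $D(\cdot,y)$ at $y$ are zero. In particular, $D(y+t(z-y),y)=o(t)$ as $t\downarrow0$, for $y,z\in S$.

(V). The sets $\{y\in S\mid D(z,y)\le L\}$, with $z\in R\cap S$ and $L$ real, are compact.

(VI). The relations $u_k\to u\in\bar S$ and $D(v_k,u_k)\to0$ imply $v_k\to u$, provided the points $v_k$ form a compact set.

As in ⁽¹⁾, compactness is relative: every sequence in the set has a subsequence converging in $X$. Thus subsets of compact sets are compact. A limit point is the limit of a subsequence.

The first lemma and the idea of its proof are Bregman's.

**Lemma 1.** *If $y\in S$ and $z\in A_i\cap S$, then*

$$D(P_iy,y)+D(z,P_iy)\le D(z,y).\tag{1}$$

**Proof.** Put $p=P_iy$ and $w=p+t(z-p)\in A_i\cap S$, where $0<t<1$. By (I)–(IV),

$$G(p)=D(p,y)\le D(w,y)=G(w)+D(w,p)\le G(p)+t\,[G(z)-G(p)]+o(t).$$

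Hence $G(z)\ge G(p)$, which is (1). ∎

A **relaxation sequence** is given by $x_0\in S$ and $x_{n+1}=P_{i_n}x_n$, with indices $i_n\in I$. Say that step $n$ **covers** the set $A_i$ if

$$D(P_ix_n,x_n)\le D(x_{n+1},x_n).\tag{2}$$

Every step covers the set onto which it projects. A step onto a remotest set, that is, one for which $i_n$ maximizes $D(P_ix_n,x_n)$, covers all the sets.

**Lemma 2.** *Let $n_k\to\infty$ and $x_{n_k}\to x^*$. If step $n_k$ covers $A_{j_k}$ for each $k$, then $P_{j_k}x_{n_k}\to x^*$. In particular, $x_{n_k+1}\to x^*$.*

**Proof.** Fix $z\in R\cap S$. By (1), every $P_i$ maps the compact set $T=\{y\in S\mid D(z,y)\le D(z,x_0)\}$ into itself, so all the points $P_{j_k}x_{n_k}$ lie in $T$. Summing (1) along the sequence gives $\sum_n D(x_{n+1},x_n)\le D(z,x_0)$. By (2), therefore, $D(P_{j_k}x_{n_k},x_{n_k})\to0$, and (VI) applies. ∎

**Theorem.** *Assume (I)–(VI). Suppose that for each $i\in I$ there is a number $m=m(i)$ such that, of any $m$ consecutive steps, at least one covers $A_i$. Then every limit point of the relaxation sequence belongs to $R$.*

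**Proof.** Let $x_{n_k}\to x^*$ and fix $i$. Applying Lemma 2 repeatedly, we see that the $m$ sequences

$$x_{n_k},\quad x_{n_k+1},\quad\dots,\quad x_{n_k+m-1}$$

all tend to $x^*$. Among the steps $n_k,\dots,n_k+m-1$ choose a step $l_k$ that covers $A_i$. Any neighbourhood of $x^*$ contains all $m$ displayed points for large $k$, so $x_{l_k}\to x^*$. By Lemma 2, $P_ix_{l_k}\to x^*$. Since $A_i$ is closed, $x^*\in A_i$. ∎

The cyclic order satisfies the hypothesis with $m$ equal to the number of sets, which gives Theorem 1 of ⁽¹⁾. The choice of a remotest set satisfies it with $m=1$, for $I$ of any cardinality, which gives Theorem 2 of ⁽¹⁾. Both theorems are now proved in full.

**Remark 1.** In ⁽¹⁾ the cyclic case is handled by extracting convergent subsequences from all $m$ residue classes and identifying their limits, and the remotest-set case has a separate proof. The textbook proof for the cyclic order in Euclidean space (⁽³⁾, Theorem 5.8.1) works with a subsequence confined to one residue class. The proof above needs no extraction, no residue classes, no identification of limits and no second argument. Compactness enters only as the proviso in (VI). Neither the Hausdorff property nor the continuity of the linear operations is used.

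The ingredients are known. Shifting a subsequence by a bounded number of steps goes back to Bregman and is standard in later work ⁽³⁾, ⁽⁴⁾. In ⁽⁴⁾ it is done in a Banach space, assuming that $D(v_k,u_k)\to0$ forces $\|v_k-u_k\|\to0$ for bounded sequences. The covering hypothesis is close to the double-layer controls of ⁽⁵⁾ and to the condition of ⁽⁶⁾, Theorem 2, both of which unite the two orders in Hilbert space. In ⁽⁶⁾ a step is compared with the distances to all the sets at once, and the cyclic case then requires an additional estimate by the triangle inequality. In (2) the sets are taken one at a time, and no estimate is needed.

The simplification claimed here concerns the two theorems together, under (I)–(VI), for which I know of no shorter complete proof. For the cyclic theorem alone, the saving over the standard shifting argument is small.

**Remark 2.** The theorem also holds if a limit point means a point each of whose neighbourhoods contains $x_n$ for infinitely many $n$. Suppose such a point lay outside $A_i$. Since $X$ is regular, it would have a closed neighbourhood $U$ disjoint from $A_i$. By compactness of $T$, some subsequence would converge to a point of $U$, contrary to the theorem.

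**Remark 3.** Bregman's argument for convergence of the whole sequence carries over. Add to the hypotheses of the theorem his condition (A): $S$ is closed, and $H=D(a,\cdot)-D(b,\cdot)$ is continuous on $S$ for all $a,b\in R\cap S$. Let $a$ and $b$ be limit points. By (1), $H(x_n)$ is a difference of two nonincreasing nonnegative sequences, so it converges. Hence $H(a)=H(b)$, that is, $-D(b,a)=D(a,b)$, and $a=b$ by (I). Since $T$ is compact, $x_n\to a$.

Three examples show the scope of the theorem.

1. Let $S=X$ be a Hilbert space with the weak topology, and let $D(x,y)=\|x-y\|^2$. Here $G$ and $H$ are continuous affine functions and balls are compact, so (I)–(VI) and (A) hold. Under the covering hypothesis, successive metric projections therefore converge weakly to a point of $R$. A fixed positive factor on the right of (2) does not affect the proofs, and with this factor one recovers ⁽⁶⁾, Theorem 2.

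2. It is not enough that each set be covered infinitely often, as a familiar spiral construction shows (cf. ⁽⁶⁾, proof of Theorem 3). In the Euclidean plane take all lines through $0$ whose inclinations are dyadic multiples of $2\pi$, so that $R=\{0\}$. Start at $(1,0)$ and, for $k=3,4,\dots$, make one revolution in $2^k$ projections, each turning through $2\pi/2^k$. Every line is used infinitely often. The revolution with index $k$ multiplies the norm by the positive number $(\cos(2\pi/2^k))^{2^k}=1-O(2^{-k})$. The product $\rho$ of these numbers is positive, and $(\rho,0)\notin R$ is a limit point.

3. The applications to optimization stated in ⁽¹⁾, and developed in ⁽²⁾, follow from the case of equality in (1), by the argument that Csiszár ⁽⁷⁾ used for entropy. Let $S\subset E^d$, let $f$ be strictly convex and continuous on $\bar S$ and differentiable on $S$, and put

   $$D(x,y)=f(x)-f(y)-(\nabla f(y),x-y)\qquad(x\in\bar S,\ y\in S).$$

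   Assume the hypotheses of the theorem and also the following:

   a) the $A_i$ are hyperplanes, and all $x_n$ are interior points of $S$;

   b) $\nabla f(x_0)=0$;

   c) $D(y,y_k)\to0$ whenever $y_k\in S$ and $y_k\to y$.

   *Then $x_n$ converges to the point at which $f$ is least on $R\cap\bar S$.*

   To see this, note that the function $G$ belonging to step $n$ is affine. By Lemma 1 its minimum over $A_{i_n}\cap S$ is attained at $x_{n+1}$, an interior point of $S$. It is therefore constant on $A_{i_n}\cap\bar S$. Summing over the steps, we find that $D(z,x_0)-D(z,x_n)$ has the same value for all $z\in R\cap\bar S$. By b), $D(z,x_0)=f(z)-f(x_0)$. If $x_{n_k}\to x^*$, then $x^*\in R\cap\bar S$ by the theorem, and for every $z\in R\cap\bar S$

   $$f(z)-f(x^*)=D(z,x_{n_k})-D(x^*,x_{n_k})\ge-D(x^*,x_{n_k})\to0.$$

   Thus every limit point is the minimizer, which is unique by strict convexity. Compactness of $T$ gives convergence.

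   Condition c) holds when $S$ is closed and $\nabla f$ is continuous. It also holds for $f(x)=\sum_j x_j\ln(x_j/p_j)$, with all $p_j>0$, on the open positive orthant. In that case b) prescribes the initial point with coordinates $p_j/e$.
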